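# Finding a Nonzero Stationary Point of Robust Matrix Factorization Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Since $L_1$-norm matrix factorization is NP-hard, its algorithms aim at stationary points. We prove that this goal is as hard as every problem in PLS, the class of polynomial local search problems. For every rank, finding any nonzero stationary point of the regularized model, to a precision given in binary, is PLS-complete. Hardness holds for fully observed matrices with entries in $\{-1,0,1\}$, even if the product of the factors is required only to entrywise accuracy $1/20$. In the same setting, approximating a local minimizer is NP-hard. When entries may be missing, finding a stationary point no worse than a given initial point is PLS-hard even without regularization. This last result also holds for least squares matrix completion, already in rank one.

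**Index Terms**—Matrix factorization, stationary points, local search, computational complexity, majorization minimization

## 1 INTRODUCTION

Structure from motion, photometric stereo and image recovery all ask for a low rank matrix that fits incomplete and corrupted measurements. A standard model [1], [2] is

$$\min_{U,V}\ H(U,V)=\|W\odot(M-UV^T)\|_1+\frac\lambda2\|U\|_F^2+\frac\lambda2\|V\|_F^2, \tag{1}$$

where $M\in\mathbb R^{m\times n}$ is the data, $W$ is a 0-1 mask, $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$.

Global minimization is NP-hard [3]. Lin, Xu and Zha [1] proved that all limit points of their majorization minimization algorithm, RMF-MM, are stationary, and suggested that no stronger guarantee may be possible. Their result is asymptotic. It leaves open whether any algorithm can locate a stationary point other than $U=V=0$ in polynomial time, as the SVD does for complete data and squared loss. It also leaves open whether local minimizers are really harder to find.

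We answer both questions. Our contributions are the following.

- (a) For every $r\ge1$, finding a nonzero stationary point of (1) is PLS-complete (Theorem 1). Saddle points are accepted, and no objective value is prescribed. The problem is hard for complete $\{-1,0,1\}$ data and constant accuracy in $UV^T$. Membership in PLS comes from the sufficient decrease of RMF-MM.
- (b) On such data, approximating a local minimizer is NP-hard (Theorem 2). A problem in PLS cannot be NP-hard unless NP = coNP [4], so this gives a precise form to the suggestion in [1].
- (c) With missing data, finding a stationary point no worse than the initial one is PLS-hard for $\lambda=0$, for the choice $\lambda=20/(m+n)$ of [1], and for the squared loss with any $\lambda\ge0$ (Theorem 3).

These are worst-case results. The hard instances are very flat, so a point can have a small gradient while being far from every nonzero stationary point. In (a) and (b), the reduction chooses a large $\lambda$. Result (c) covers small $\lambda$, but uses the initial point and high precision.

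## 2 RELATED WORK

Algorithms for $L_1$ factorization include alternating minimization [5], the Wiberg method [6], augmented Lagrangian methods [2] and RMF-MM [1]. Prox-linear methods such as RMF-MM reach approximate stationarity $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ [7]. This does not bound the distance to a stationary point. Stronger landscape guarantees assume rank-one or planted data [8], [9], [10]. The hardness results for $L_1$ approximation and matrix completion in [3], [11], [12] concern global solutions. We know of no earlier hardness result for finding stationary points of these models.

For general smooth functions on a box, finding a KKT point is complete for CLS = PPAD ∩ PLS [13]. This remains true for polynomials of degree five [14] and for quadratics [15]. Hollender and Zampetakis [16] proved PLS-completeness for unconstrained functions specified by programs, and we start from their theorem. Our closest technical source is Fearnley et al. [15]. Section 4 adapts their quadratic gates, their perturbed backpropagation and their use of a maximum of local affine pieces, and adds control of the objective value. Theorem 2 uses degeneracy at the apex of a cone, as do the results of Murty and Kabadi [17] and Ahmadi and Zhang [18] on quadratic programs.

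The main new step is Section 5. It realizes an arbitrary quadratic program on a box inside a matrix with entries in $\{-1,0,1\}$, and controls *all* nonzero stationary points. Every stationary point of (1) has value at most $H(0)$, so excluding the origin imposes a sublevel constraint. This is why we obtain PLS-hardness rather than only CLS-hardness.

## 3 PROBLEM FORMULATION

### 3.1 Local Search

A search problem is in PLS [4] if it reduces in polynomial time to the following task. We are given a starting element of a finite set of bit strings, with polynomial-time membership, cost and neighbor functions. We must find an element whose neighbor is not cheaper. We use one hardness result for this class.

**Fact 1 ([16]).** *The following problem is PLS-hard. The input consists of positive rationals $B,L_0,\varepsilon_0$ in binary, and polynomial-time routines that evaluate a function $f:\mathbb R^2\to[-B,B]$ and its $L_0$-Lipschitz gradient to any prescribed precision. The task is to find $x$ with $\|\nabla f(x)\|\le\varepsilon_0$.*

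### 3.2 Stationary Points

Write $Z=(U,V)$, $X=UV^T$ and $R=M-X$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_\infty$ is entrywise. As in [1], $Z$ is *stationary* if all directional derivatives of the objective at $Z$ are nonnegative.

**Definition 1.** A point $Z\ne0$ is *$\varepsilon$-stationary* if some $S$ with $|S_{ij}|\le W_{ij}$ satisfies

$$\|(\lambda U-SV,\ \lambda V-S^TU)\|\le\varepsilon\|Z\|,\qquad \|W\odot R\|_1-\langle S,R\rangle\le\varepsilon\|Z\|^2. \tag{2}$$

By the chain rule and convex separation, the case $\varepsilon=0$ is stationarity.

The problem **NONZERO-STATIONARY** has as input rational $M,W$, rational $\lambda,\varepsilon>0$, and a rational $Z_0$ with $H(Z_0)<H(0)$. Its output is $Z\neq0$ and $S$ satisfying (2). The point $Z_0$ serves only to guarantee that a solution exists.

**Definition 2.** A point $z\in[0,1]^k$ is a *$\delta$-KKT point* of a quadratic polynomial $q$ if $(t-z_i)\,\partial_iq(z)\ge-\delta$ for all $i$ and all $t\in[0,1]$.

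We use the same definition on other boxes. It is invariant under rescaling the coordinates.

Each reduction chooses a bounded number of parameters in succession. Unless stated otherwise, $O(\cdot)$ hides a factor $2^P$, where $P$ is polynomial in the bit size of the data fixed before the current parameter. Thus "sufficiently small" and "sufficiently large" always require only polynomially many bits. All constructions take polynomial time.

## 4 ENCODING LOCAL SEARCH IN A QUADRATIC PROGRAM

Given an instance of Fact 1, let $x^\circ=(1/2,1/2)$ and

$$\varphi(x)=B^{-1}f\big(300B(x-x^\circ)/\varepsilon_0\big)+100\|x-x^\circ\|^2.$$

Then $\varphi(x^\circ)\le1$, and $\varphi(x)\le5$ implies $\|x-x^\circ\|\le1/4$.

Call $p$ a *solution* if $\|p-x^\circ\|\le1/2$ and $\|\nabla\varphi(p)\|\le1$. At the corresponding point, $\|\nabla f\|<\varepsilon_0/2$. It therefore suffices to produce a short list containing a solution. Let $L\ge1$ be a Lipschitz constant of $\nabla\varphi$, and put $F(x)=\varphi(x)+L\|x\|^2$.

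### 4.1 A Circuit with Reliable Gradients

A *circuit* has gates $y_t=(a_t)_+$, where $a_t$ is affine in $x$ and the earlier gates. Its output $G$ is affine in $x$ and all gates. A *$\sigma$-gradient* at $x$ is a result of the chain rule when gate $t$ is assigned a slope $\theta_t\in[0,1]$. We require $\theta_t=1$ if $a_t>\sigma$, and $\theta_t=0$ if $a_t<-\sigma$.

**Lemma 1.** *One can construct a circuit, a number $\sigma>0$ and 256 lists of affine expressions in the gates, called address bits, such that for every $x\in[0,1]^2$:*

*(a) $|G(x)-F(x)|\le1/4$, and every $\sigma$-gradient is within $1/4$ of $\nabla F(x)$;*

*(b) all address bits lie in $[0,1]$, and at least one list is binary and encodes a point within $1/(4L)$ of $x$.*

*Proof.* The tangent plane $T_p$ of $F$ at $p$ satisfies

$$\tfrac L2\|x-p\|^2\le F(x)-T_p(x)\le\tfrac{3L}2\|x-p\|^2. \tag{3}$$

Take $h=2^{-b}\le1/(16L)$ and $u=Lh^2/1024$. Consider the 256 square grids of mesh $h$ given by shifts $s\in\{0,h/16,\dots,15h/16\}^2$. Write $\operatorname{clip}(t)=t_+-(t-1)_+$. For each grid and each coordinate $t=(x_i+s_i)/h$, compute

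$$m_j=t-\sum_{l>j}2^l\beta_l-2^j,\qquad \beta_j=\operatorname{clip}(32m_j),\qquad j=b,\dots,0.$$

The $\beta_j$ are the address bits. If all $|m_j|\ge1/16$, induction shows that they are the binary digits of $\lfloor t\rfloor$. They then identify the center $p$ of the cell containing $x$.

A Boolean circuit maps these bits to the binary coefficients of an affine function within $u$ of $T_p$, both in slope and in value on $[0,1]^2$. Implement NAND by $\operatorname{clip}(5-3\beta-3\beta')$, and the product $\beta x_i$ by $(x_i+3\beta-2)_+-\beta$. This evaluates the affine function at $x$. The result has a known bound even if the bits are not binary. Obtain $G_s$ by subtracting $\Gamma\sum(1/8-|m_j|)_+$, summed over both coordinates, where $|m|=m_++(-m)_+$ and $\Gamma$ is large.

Call a grid *central* if $\|x-p\|_\infty\le h/4$. For a central grid the penalty vanishes, and all gate inputs have magnitude at least $1/8$. For $\sigma<1/8$, the only $\sigma$-gradient of $G_s$ is then the rounded slope of $T_p$.

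Some grid has $\|x-p\|_\infty\le h/32$, and hence $G_s\ge F-4u$ by (3). Every noncentral grid has $G_s\le F-31u$. This follows from (3) if all $|m_j|\ge1/16$, and from the penalty otherwise. Every grid has $G_s\le F+u$.

Compute $G=\max_sG_s$ by repeated use of $\max(v,w)=v+(w-v)_+$, and take $\sigma=u/10$. A $\sigma$-gradient of $G$ is a convex combination of $\sigma$-gradients of those $G_s$ with $G_s\ge G-256\sigma$. All these grids are central. Their slopes are within $3Lh/2+u\le1/4$ of $\nabla F(x)$, and their address bits satisfy (b). □

### 4.2 The Quadratic Program

**Proposition 1.** *One can construct a quadratic $q$ on $[0,1]^k$, a point $z^0$ with $q(z^0)\le-1$, and $\delta_0>0$ with the following property. If $z$ is a $\delta_0$-KKT point with $q(z)\le1$, then a list containing a solution can be read from any $\hat z$ with $\|\hat z-z\|_\infty\le0.45$.*

*Proof.* The variables are $x\in[0,1]^2$, two variables $y_t,y_t'\in[0,B_t]$ for each gate, and $\rho_j\in[0,1]$ for each address bit. Choose the $B_t$ successively so that $B_t\ge1+|a_t|$ on the whole box. Regard $a_t,\beta_j,G$ as affine expressions in $(x,y)$, and set

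$$q=\Lambda\sum_t\big[(y_t-y_t'-a_t)^2+2y_ty_t'\big]+\sum_j(\rho_j-\beta_j)^2+G-L\|x\|^2-3. \tag{4}$$

Here $\Lambda$ is large and $\delta_0=\Lambda^{-3}$. Exact evaluation at $x^\circ$, with $y'_t=(-a_t)_+$ and $\rho_j=\beta_j$, gives $z^0$.

Consider a $\delta_0$-KKT point. Let $g_t$ be the derivative with respect to $y_t$ of all terms except the $t$th bracket. That bracket equals $(y_t-a_t)^2+(y_t'+a_t)^2-a_t^2$. If $|g_t|\le2\Lambda$, testing the KKT inequalities at the values below gives

$$\big|y_t-(a_t-g_t/(2\Lambda))_+\big|\le\Lambda^{-2},\qquad |y_t'-(-a_t)_+|\le\Lambda^{-2}. \tag{5}$$

The derivative of the $t$th penalty with respect to $a_t$ is therefore

$$2\Lambda(a_t+y_t'-y_t)=\theta_tg_t+O(1/\Lambda), \tag{6}$$

where $\theta_t\in[0,1]$ is the slope of $(\cdot)_+$ between $a_t-g_t/(2\Lambda)$ and $a_t$. If $g_t=0$, take a subgradient at $a_t$.

Backward induction with (6) gives $g_t=O(1)$, which justifies $|g_t|\le2\Lambda$ at every step. Forward induction with (5) then shows that all gates are within $O(1/\Lambda)$ of their exact values at $x$. Exact address bits lie in $[0,1]$, so the KKT conditions give $\rho_j-\beta_j=O(1/\Lambda)$. Consequently, $\nabla_xq+2Lx$ is within $O(1/\Lambda)$ of a $\sigma$-gradient.

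Both sums in (4) are nonnegative, so $q\le1$ implies $\varphi(x)\le5$. Thus $x$ is at least $1/4$ from the boundary, and $\|\nabla_xq\|_\infty\le4\delta_0$. Lemma 1(a) gives $\|\nabla\varphi(x)\|\le1/2$. The point in Lemma 1(b) is then a solution, and rounding the approximate $\rho_j$ recovers its address. Finally, rescale the box to $[0,1]^k$. □

We also need to keep critical values away from zero.

**Lemma 2.** *For a rational quadratic $q$, one can compute $\alpha\in(0,1/2]$ such that, for all sufficiently small $\delta$, every $\delta$-KKT point has $|q(z)-\alpha|>\delta$.*

*Proof.* Each coordinate is within $\sqrt\delta$ of $\{0,1\}$ or has $|\partial_iq|\le\sqrt\delta$. Round coordinates of the first kind. In the remaining variables $v$, write the function as $c+b^Tv+v^TQv/2$. Its gradient $g=Qv+b$ is $O(\sqrt\delta)$.

The projection of $b$ onto $\ker Q$ is $O(\sqrt\delta)$ and has polynomial bit size, so it is zero. The function value is therefore $c-b^TQ^\dagger b/2+g^TQ^\dagger g/2$. Hence $q(z)$ is within $O(\sqrt\delta)$ of a rational with denominator at most a computable $D=2^{\mathrm{poly}}$, uniformly over faces. Take $\alpha=1/(2D)$. □

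## 5 ENCODING A QUADRATIC PROGRAM IN A MATRIX

This section proves the following embedding.

**Proposition 2.** *Given a rational quadratic $q$ on $[0,1]^k$, a rational $\delta>0$ and $r\ge1$ in unary, one can construct a fully observed $M\in\{-1,0,1\}^{N\times N}$, a positive integer $\lambda\le N$, a rational $\varepsilon>0$ and indices $i_0,j_1,\dots,j_k$ with these properties.*

*(a) Every $\varepsilon$-stationary point has $X_{i_0i_0}>0$ and an associated $\delta$-KKT point $z$ satisfying*

$$q(z)\le\delta,\qquad |8X_{i_0j_l}/X_{i_0i_0}-z_l|\le\delta\quad(1\le l\le k).$$

*(b) If the point in (a) is exactly stationary and $q(z)<-\delta$, then $|X_{i_0i_0}-1|\le\delta$.*

*(c) From any rational $z\in[0,1]^k$ with $q(z)\le-\delta$, one can compute $Z_0$ such that $H(tZ_0)<H(0)$ for $0<t\le1$.*

### 5.1 Homogeneous Constraints

Let $Y$ have rows $x_0,\dots,x_k,w_1,\dots,w_{r-1}\in\mathbb R^r$. Write $q(z)=(1,z)A(1,z)^T$ with $A$ symmetric, and extend $A$ by zeros on the indices of the $w_j$. For a small $\tau>0$, consider the constraints

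$$\begin{gathered}\langle x_i,x_i-x_0\rangle\le0\quad(1\le i\le k),\\ \langle x_0-w_j,x_0+w_j\rangle\le0,\qquad\langle w_j-2x_0,w_j+2x_0\rangle\le0,\\ \langle w_j,\pm y-\tau w_j\rangle\le0\quad\text{for every other row }y\text{ of }Y.\end{gathered} \tag{7}$$

Each left side is a single inner product. The $w_j$ occupy $r-1$ dimensions and leave one for the $x_i$.

Call $Y$ *aligned*, with scale $a=\|x_0\|>0$ and coordinates $z\in[\tau,1-\tau]^k$, if:

- $x_i=z_ix_0$ for $i\ge1$;
- $x_0,w_1,\dots,w_{r-1}$ are orthogonal;
- $(1+\tau)a\le\|w_j\|\le(2-\tau)a$ for all $j$.

In this case $\langle Y,AY\rangle=a^2q(z)$, and every left side in (7) is at most $-\tau a^2/2$.

**Lemma 3.** *Suppose that $Y\ne0$ violates no constraint by more than $\tau^2\|Y\|^2$, and put $a=\|x_0\|$. For sufficiently small $\tau$, all rows have norm at most $3a$. Moreover, some aligned $Y^*$ with the same $x_0$ satisfies $\|Y-Y^*\|=O(\tau)a$.*

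*Proof.* The constraints give $\|x_i-x_0/2\|\le a/2+\tau\|Y\|$ and $\|w_j\|\le2a+\tau\|Y\|$. Hence $\|Y\|=O(a)$, which proves the row bound. They also give $\|w_j\|\ge(1-O(\tau))a$.

By the last line of (7), the normalized vectors $x_0,w_1,\dots,w_{r-1}$ have Gram matrix $I+O(\tau)$. Gram–Schmidt changes them by $O(\tau)$ and produces a basis of $\mathbb R^r$. Each $x_i$ has components $O(\tau)a$ along its last $r-1$ vectors. Remove these components, and clip the remaining coefficients and the lengths of the $w_j$ to the required intervals. □

Fix $\tau$ sufficiently small in terms of $q,\delta$ and $r$.

### 5.2 Reduction to Small Integers

We build a network of $d$ nodes, each carrying a row vector $\zeta_v\in\mathbb R^r$. The *free* nodes carry $Y$. Every other node has an integer linear expression, called its *spring*.

- One *top* node has spring $\zeta_*-8x_0$.
- An *averaging* node has spring $2\zeta_v\pm\zeta_{v'}\pm\zeta_{v''}$ or $2\zeta_v\pm\zeta_{v'}$, where $v',v''$ are free nodes or earlier averaging nodes.

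The *nominal* value of a node is its value when all springs vanish. For an averaging node, its norm is at most the largest row norm of $Y$.

Given a list of rational linear forms $p$, clear denominators and expand the coefficients in binary. Polynomially many averaging nodes then evaluate each $\gamma p(Y)$, for a common rational $\gamma\in(0,1]$. Give each of the following forms its own subnetwork, sharing only free nodes.

- Take the two factors of each constraint in (7). Their final nodes are its *ports*.
- For each row $y_i$ of $Y$, take $y_i-(AY)_i$ once, with sign $-1$, and $y_i+(AY)_i$ twice, with sign $+1$.

Continue each signed subnetwork by $\ell$ halving nodes. Let $\langle\zeta,C\zeta\rangle$ be the sum of the squared norms of all springs, plus the signed squared norms of the ends of these chains. The symmetric matrix $C$ has polynomially bounded integer entries.

In the rest of this section, $o(1)$ denotes a quantity bounded by $2^{P-c\ell}$. Here $c>0$ is absolute, and $P$ is polynomial in the input size and independent of $\ell$. Every requirement below is thus met by a polynomially bounded $\ell$.

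**Lemma 4.** *There is a rational linear extension $Y\mapsto\Pi Y$ to all nodes such that, if $\zeta$ has free rows $Y$ and $\zeta'=\zeta-\Pi Y$, then*

$$\langle\zeta,C\zeta\rangle=6\gamma^24^{-\ell}\langle Y,\tilde AY\rangle+\langle\zeta',C\zeta'\rangle,\qquad \langle\zeta',C\zeta'\rangle\ge\frac{\|\zeta'\|^2}{2d^2},$$

*where $\tilde A=A+o(1)$ is symmetric. The extension is exactly nominal at the ports and the top node, and is within $o(1)\|Y\|$ of nominal elsewhere.*

*Proof.* Use $Y$ and the springs as coordinates. Consider a subnetwork with sign $\varsigma$, form $p$ and matrix of springs $e$. Its end is $2^{-\ell}\gamma p(Y)+h^Te$ for a fixed vector $h$, with

$$\|h\|^2=\sum_{t=1}^\ell4^{-t}+o(1)=\tfrac13+o(1).$$

Its contribution is $\|e\|^2+\varsigma\|2^{-\ell}\gamma p(Y)+h^Te\|^2$. The quadratic part in $e$ is $I+\varsigma hh^T\succeq I/2$. The minimum over $e$ is

$$\frac{\varsigma\,\gamma^24^{-\ell}\|p(Y)\|^2}{1+\varsigma\|h\|^2},$$

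attained at $e=o(1)\|Y\|$. Define $\Pi$ by these minimizers, with all other springs zero.

The two signs give limiting coefficients $3/4$ and $-3/2$. The identity follows from

$$\sum_i\big(\|y_i+(AY)_i\|^2-\|y_i-(AY)_i\|^2\big)=4\langle Y,AY\rangle.$$

When the free rows vanish, each node norm is at most the sum of the spring norms. So $\|\zeta'\|^2$ is at most $d^2$ times the sum of their squares, which gives the inequality. □

### 5.3 Reduction to Signs

Choose powers of two $c_0\ge2\|C\|$ and $s\ge\max(4c_0,16d^2)$, both polynomially bounded. Put

$$T=\tfrac12(I-C/c_0),\qquad K=s^2,\qquad N=dK,\qquad\lambda=K/2.$$

The eigenvalues of $T$ lie in $[1/4,3/4]$, and its entries are multiples of $2/s$.

For each entry $T_{vv'}$, choose a function $g:\mathbb F_s\to\{\pm1\}$ with that mean. Replace the entry by the $K\times K$ block $[g(xy+\alpha+\beta)]_{(x,\alpha),(y,\beta)}$. Expansion in additive characters writes this block as

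$$T_{vv'}\mathbf1\mathbf1^T+\sum_{\chi\ne1}\hat g_\chi\,[\chi(xy)]_{x,y}\otimes\chi\chi^T .$$

Here $|\hat g_\chi|\le1$, each $[\chi(xy)]$ is a Hadamard matrix, and the $\chi\chi^T/s$ are mutually orthogonal projections. The sum therefore has zero row and column sums and operator norm at most $s^{3/2}$. The resulting sign matrix is

$$S^0=T\otimes\mathbf1\mathbf1^T+S^\perp,\qquad\|S^\perp\|_{\rm op}\le ds^{3/2}\le K/4,$$

and $S^\perp$ annihilates block-constant vectors on both sides. Every block contains a $+1$.

**The matrix $M$.** For each constraint in (7), take the block of $S^0$ indexed by its two ports and replace one $+1$ by $0$. Leave all other entries unchanged.

Put $b_{ij}=|M_{ij}|$ and $c_{ij}=S^0_{ij}X_{ij}-b_{ij}$. Then

$$H(Z)=H(0)+E(Z)+2\sum_{ij}(c_{ij})_+,\qquad E(Z)=\frac\lambda2\|Z\|^2-\langle S^0,X\rangle. \tag{8}$$

Let $\bar U,\bar V$ be the block means of $U,V$, and let $U^\perp,V^\perp$ be the deviations from these means. With $\zeta=(\bar U+\bar V)/2$ and $\omega=(\bar U-\bar V)/2$,

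$$E=\frac{K^2}{2c_0}\langle\zeta,C\zeta\rangle+K^2\langle\omega,(\tfrac12I+T)\omega\rangle+\frac K4\big(\|U^\perp\|^2+\|V^\perp\|^2\big)-\langle U^\perp,S^\perp V^\perp\rangle.$$

The last two terms sum to at least $\frac K8(\|U^\perp\|^2+\|V^\perp\|^2)$.

Let $Y$ be the free rows of $\zeta$. Let $\mathcal LY$ be the pair of equal factors obtained by repeating each row of $\Pi Y$ exactly $K$ times. Lemma 4 gives, for $Z'=Z-\mathcal LY$,

$$E(Z)=\kappa\langle Y,\tilde AY\rangle+E(Z'),\qquad E(Z')\ge\|Z'\|^2/\mathrm{poly}(N), \tag{9}$$

where $\kappa=3K^2\gamma^24^{-\ell}/c_0=o(1)$. Set $\varepsilon=2^{-\ell}\kappa$. Choose $i_0$ in the top block and $j_l$ in the block of $x_l$.

### 5.4 Proof of Proposition 2

Suppose that $Z\ne0$ and $S$ satisfy (2). Define $\mu_{ij}=1-S_{ij}S^0_{ij}\in[0,2]$. For a direction $\Delta$, let dots denote derivatives at $Z$ along $\Delta$. The two conditions become

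$$\Big|\dot E+\sum\mu_{ij}\dot c_{ij}\Big|\le\varepsilon\|Z\|\|\Delta\|,\qquad\sum\big(2(c_{ij})_+-\mu_{ij}c_{ij}\big)\le\varepsilon\|Z\|^2. \tag{10}$$

Every summand in the second inequality is nonnegative.

*Step 1: Locating $Z$.* Taking $\Delta=Z$ and combining the inequalities yields

$$E(Z)+2\sum(c_{ij})_++\sum\mu_{ij}b_{ij}\le2\varepsilon\|Z\|^2.$$

Together with (9), this implies

$$\|Z'\|=o(1)\|Y\|,\qquad\sum(c_{ij})_+=o(1)\|Y\|^2,\qquad\langle Y,AY\rangle\le o(1)\|Y\|^2. \tag{11}$$

In particular, $Y\ne0$, and all rows of $U,V$ are within $o(1)\|Y\|$ of nominal. The zero entries of $M$ show that (7) holds up to $o(1)\|Y\|^2$.

Lemma 3 supplies an aligned $Y^*$, with scale $a$ and coordinates $z$. By (11), $q(z)\le O(\tau)$. Also,

$$X_{i_0i_0}=(64+o(1))a^2,\quad\|X\|_\infty=(64+o(1))a^2,\quad X_{i_0j_l}=(8z_l+O(\tau))a^2. \tag{12}$$

A $+1$ entry in the top diagonal block, together with (11), gives $64a^2\le1+o(1)$.

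*Step 2: A variational inequality.* Let $\|D\|=O(a)$ and $\Delta=\mathcal LD$. Suppose that every entry satisfies $\mu_{ij}\dot c_{ij}=0$ or $c_{ij}+\dot c_{ij}\le0$. The second inequality in (10) then gives $\sum\mu_{ij}\dot c_{ij}\le\varepsilon\|Z\|^2$. By (9), $\dot E=2\kappa\langle\tilde AY,D\rangle$. The first inequality in (10) now gives

$$\langle AY,D\rangle\ge-o(1)a^2. \tag{13}$$

*Step 3: The KKT conditions.* Fix $i\ge1$ and $t\in\{\tau,1-\tau\}$. Let $D$ have row $tx_0-x_i$ in position $i$ and zeros elsewhere. We check the hypothesis of Step 2.

- A constraint not involving $x_i$ has $\dot c=0$, because $\Pi$ is exactly nominal at its ports.
- A constraint involving $x_i$ is convex in $x_i$, so its linearization is at most its value at $Y+D$. This value is either $-t(1-t)a^2$, or
$$\pm t\langle w_j,x_0\rangle-\tau\|w_j\|^2\le-(1-t)\tau\|w_j\|^2+o(1)a^2.$$
Thus the corresponding entry has $c+\dot c\le-\gamma^2\tau^2a^2/2+o(1)a^2<0$.
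- In the top diagonal block, $\dot c=0$.
- At every other nonzero entry, the row bounds for $Y$ and $Y+D$ give $|X+\dot X|\le(27+o(1))a^2<1$. Hence $c+\dot c<0$.

Now (13) gives $(t-z_i)\partial_iq(z)\ge-O(\tau)$. By linearity in $t$, such a bound holds on all of $[0,1]$. Together with Step 1, this proves (a).

*Step 4: The scale.* Suppose that $Z$ is exactly stationary and $\|X\|_\infty<1$. Choose $S$ for $\varepsilon=0$. Then $\mu_{ij}=0$ wherever $b_{ij}=1$.

Take $D=2Y^*-Y$. If $\psi$ is the quadratic form of a constraint, its linearization along $D$ equals

$$\psi(Y)+2\psi(Y^*)-2\psi(Y^*-Y)\le\big(o(1)-\tau+O(\tau^2)\big)a^2.$$

So Step 2 applies, and gives $q(z)\ge-O(\tau)\ge-\delta$. Consequently, $q(z)<-\delta$ forces $\|X\|_\infty\ge1$. Equation (12) and $64a^2\le1+o(1)$ prove (b).

*Step 5: The initial point.* Given $z$ as in (c), clip it to $[\tau,1-\tau]^k$. Choose a rational aligned $Y$ with these coordinates and scale $1/16$, and set $Z_0=\mathcal LY$. All $c_{ij}$ are negative at $tZ_0$ for $0<t\le1$. By (8) and (9),

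$$H(tZ_0)-H(0)=t^2\kappa\langle Y,\tilde AY\rangle<0.$$

This proves (c). □

## 6 COMPLEXITY ANALYSIS

**Theorem 1.** *Fix any $r\ge1$.*

*(a) NONZERO-STATIONARY is PLS-complete. It is PLS-hard even when $M\in\{-1,0,1\}^{N\times N}$ is fully observed and $\lambda\le N$ is a positive integer.*

*(b) On the same instances, it is PLS-hard to find $\hat X$ such that $\|\hat X-UV^T\|_\infty\le1/20$ for some exact stationary point $(U,V)\ne0$.*

*Proof.* Take $q$ from Proposition 1, and take $\alpha$ and $\delta\le\min(\delta_0,1/100)$ as in Lemma 2. Apply Proposition 2 to $q-\alpha$. Its part (c), applied to $z^0$, supplies $Z_0$. A global minimizer exists and is nonzero, so both tasks have solutions.

At an $\varepsilon$-stationary point, the ratios $8X_{i_0j_l}/X_{i_0i_0}$ approximate a $\delta_0$-KKT point $z$ with $q(z)\le1$. Proposition 1 then solves the instance of Fact 1. This proves hardness in (a).

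Lemma 2 shows that in fact $q(z)-\alpha<-\delta$. For an exact stationary point, Proposition 2(b) gives $|X_{i_0i_0}-1|\le\delta$. Hence $|8\hat X_{i_0j_l}-z_l|\le0.4+3\delta\le0.45$, which proves (b).

For membership in PLS, let $\Delta=(\Delta U,\Delta V)$ minimize the surrogate of [1],

$$\|W\odot(R-\Delta UV^T-U\Delta V^T)\|_1+\frac\lambda2\|Z+\Delta\|^2+\frac12\|\Lambda_u\Delta U\|^2+\frac12\|\Lambda_v\Delta V\|^2.$$

The diagonal matrices $\Lambda_u^2,\Lambda_v^2$ contain the row and column counts of $W$, plus one. The surrogate majorizes $H(Z+\Delta)$, equals $H(Z)$ at zero, and is 1-strongly convex. Thus, as in [1, Theorem 1],

$$H(Z)-H(Z+\Delta)\ge\|\Delta\|^2/2.$$

Convex quadratic programs are solvable exactly in polynomial time [19]. We can therefore compute $\Delta$ and a multiplier $S$. Their optimality conditions bound the left sides of (2) by $(\lambda+m+n+1)\|\Delta\|$ and $(m+n)\|\Delta\|\|Z\|$, respectively.

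On the set $\{H\le H(Z_0)\}$, we have

$$\frac{2(H(0)-H(Z_0))}{\sqrt{mn}}\le\|Z\|^2\le\frac{2H(Z_0)}\lambda.$$

So either $(Z,S)$ satisfies (2), or the step decreases $H$ by at least a fixed positive rational of polynomial bit size. Round each step to a rational grid containing $Z_0$, fine enough to preserve half this decrease. The grid points in the sublevel set form a PLS instance, and every local optimum yields (2). □

**Theorem 2.** *Fix any $r\ge1$. For fully observed $M\in\{-1,0,1\}^{N\times N}$ and positive integer $\lambda$, it is NP-hard to find $\hat X$ such that $\|\hat X-UV^T\|_\infty\le1/3$ for some local minimizer of (1).*

*Proof.* Deciding whether a graph with edge set $\mathcal E$ has a cut of size at least $k_0$ is NP-hard [20]. Put

$$q(z)=k_0-\sum_{ij\in\mathcal E}(z_i+z_j-2z_iz_j).$$

This polynomial is multilinear. Its minimum on the cube is therefore at most $0$ if the cut exists, and at least $1$ otherwise. Apply Proposition 2 to $q-\alpha$, with $\alpha$ and $\delta\le\min(\alpha,1/100)$ from Lemma 2.

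If the cut does not exist, part (a) shows that zero is the only stationary point. If it exists, part (c) shows that zero is not a local minimizer. Lemma 2 and part (b) then give $X_{i_0i_0}\ge0.99$ at every local minimizer. Comparing $\hat X_{i_0i_0}$ with $1/2$ decides the instance. □

## 7 SMALL REGULARIZATION AND LEAST SQUARES

We now allow missing entries and consider

$$H_p(Z)=\sum_{ij}W_{ij}|M_{ij}-X_{ij}|^p+\frac\lambda2\|Z\|^2.$$

**Theorem 3.** *Fix any $r\ge1$. Given rational $M,W,Z_0$ and a tolerance in binary, it is PLS-hard to approximate $UV^T$ entrywise for some stationary point with $H_p(Z)\le H_p(Z_0)$. This holds in each of the following cases, on instances where such a point exists:*

*(a) $p=1$, with $\lambda=0$ or with $\lambda=20/(m+n)$;*

*(b) $p=2$, with any fixed rational $\lambda\ge0$.*

We reduce from Proposition 1. Let $h(X)$ be the loss plus $\lambda\|X\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Then $h(X)\le H_p(Z)$.

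If $\lambda>0$, stationarity implies $U^TU=V^TV$. The nonnegative function $\|Z\|^2/2-\|UV^T\|_*$ then vanishes at $Z$. When $X$ has rank $r$, this function is smooth near $Z$, and $Z\mapsto UV^T$ is a submersion onto the rank-$r$ matrices. Hence, for every $\lambda\ge0$, a stationary $Z$ with rank-$r$ product gives a stationary point of $h$ on that manifold. We first treat $r=1$.

### 7.1 Realizing Ratios

Create rows and columns $0,\dots,k$, with observed diagonal entries $K^2$. A *term* $(i,j,\gamma,b)$, with $\gamma>0$, adds one row, one column and three observations:

| Position | Value |
|---|---|
| New row, column $i$ | $\gamma K$ |
| Row $j$, new column | $K$ |
| New row, new column | $b$ |

Call the initial diagonal entries and the first two observations of each term *links*.

For $X=uv^T$ with nonzero values at the links, put $t_i=u_i/u_0$. The relative errors at the links and $t_1,\dots,t_k$ are smooth coordinates on the rank-one matrices. The last entry of a term is

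$$\gamma\,\frac{t_i}{t_j}\,\frac{(1+e)(1+e')}{1+e''}, \tag{14}$$

where $e,e',e''$ are three relative link errors. With exact links, the term contributes $|b-\gamma t_i/t_j|^p$.

### 7.2 The $L_1$ Loss

In this subsection, $O(\cdot)$ hides only absolute constants.

For each ordered pair $i\ne j$, use the terms $(i,j,\gamma,0)$ and $(i,j,\gamma',10)$, where $\gamma^2+\gamma'^2=2$ and $|\gamma-\gamma'|\le1$. Near $t=\mathbf1$ they contribute $10+c_{ij}t_i/t_j$, with $c_{ij}=\gamma-\gamma'$. Rational parametrization of the circle approximates any $c_{ij}\in[-1,1]$ to any precision.

For each $i\ge1$, add $(i,0,\Gamma,\Gamma)$ and $(i,0,\Gamma,\Gamma(1+\eta))$. Their sum is constant for $t_i\in[1,1+\eta]$, and has slope $\pm2\Gamma$ outside. Take $\Gamma=C_1k^2$ and $K=C_2k\Gamma$ for large absolute constants.

With exact links, $\|X\|_*=\|u\|\|v\|$ is a smooth function $\nu(t)$. It does not depend on the $c_{ij}$, because $\gamma^2+\gamma'^2$ is fixed. Near $\mathbf1$, its derivatives through order three are polynomially bounded in $k$.

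We may assume that $\lambda$ is below any required inverse polynomial in $k$. Indeed, for $\lambda=20/(m+n)$ we append unobserved rows, whose factors vanish at stationary points.

The ratios realize every Taylor polynomial of degree two, modulo constants. With $d_i=t_i-1$, the functions

$$t_i,\qquad t_i+1/t_i,\qquad t_i/t_j-t_i-1/t_j$$

have the respective expansions $d_i$, $d_i^2$ and $-d_id_j$. Choose $\theta>0$ so that the coefficients of $\theta q$ are sufficiently small. We can then choose $c_{ij}\in[-1,1]$ such that, for $t=\mathbf1+\eta z$,

$$\sum c_{ij}t_i/t_j+\lambda\nu(t)=\text{constant}+\theta\eta^2\big(q(z)+\xi(z)\big). \tag{15}$$

Here $\xi$ and its gradient are at most $\mathrm{poly}(k)\eta/\theta$ on the cube. Choose $\eta$ sufficiently small. Initialize with exact links, $z=z^0$, and rational factors balanced to sufficient precision.

The initial value is $O(k^2)$. In its sublevel set, relative link errors are $O(k^2/K)$ and $|t_i-1|\le1/10$. The loss of an inexact link has slope at least $K/3$ in its relative error, while all other contributions have total slope $O(k\Gamma)$. Thus all links are exact at a stationary point.

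The derivative of the left side of (15) in $t_i$ is $O(k)<2\Gamma$. Stationarity therefore also forces $t_i\in[1,1+\eta]$. By (15), $z$ is a $\delta_0$-KKT point with $q(z)\le0$, as required.

### 7.3 The Squared Loss

Scaling $M$ by $s^2$ and $Z$ by $s$ replaces the effective regularization parameter by $\lambda/s^2$. We may thus make $\lambda$ negligible after all other choices. Move $z^0$ slightly into the open cube, keeping $q(z^0)\le-3/4$.

*Step 1: A quartic polynomial.* Introduce scalar variables $w_i$. For each $i$, compute $w_i^2z_i(1-z_i)-1$ by a constant number of affine gates and squaring gates $y_a=y_b^2$, with $b<a$. Let $y$ collect $z,w$ and all gate variables. Let $e$ collect the gate residuals, and $g$ the output variables. Set

$$\Psi(y)=q(z)+\tau\|w\|^2+\nu\|y\|_4^4+\Lambda(\|e\|^2+\|g\|^2).$$

Choose $\tau$ small, then $\nu$ small, then $\Lambda$ large. A sufficiently accurate evaluation at $z^0$ has $\Psi\le-1/2$.

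On $\{\Psi\le0\}$, $y$ is bounded independently of $\Lambda$, and $e,g=O(\Lambda^{-1/2})$. Therefore $0<z_i<1$, and $w_i^2$ is close to $\beta_i=1/(z_i(1-z_i))$. The term $\tau\|w\|^2$ now bounds $y$ independently of $\nu$ as well.

Suppose also that $\nabla\Psi$ is sufficiently small. Vary $z_i$, adjusting $w_i$ and the gates to keep $e,g$ fixed. This is possible because $\partial g_i/\partial w_i$ at fixed $e$ is close to $2/w_i$. Up to an error as small as we choose,

$$\partial_iq(z)=\tau(1-2z_i)\beta_i^2.$$

Either $z_i\in[1/4,3/4]$, or this equation bounds $\tau\beta_i^2$. In both cases $\tau\beta_i=O(\sqrt\tau)$. Since $(t-z_i)(1-2z_i)\beta_i^2\ge-2\beta_i$ for $t\in[0,1]$, the point $z$ is $\delta_0$-KKT. It also has $q(z)\le0$.

It remains to approximate $\Psi$ in $C^1$ by a factorization objective, keeping the relevant sublevel sets bounded.

*Step 2: Functions of differences.* The monomials of $\Psi$ of degree above two are $y_ay_b^2$ with $a>b$, and $y_a^4$. Every $y_a^4$ has a positive coefficient.

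Put $Y_a=\theta^ay_a$ and $Y_0=0$, with $\theta$ small. Every polynomial of degree at most two is a sum of univariate polynomials in the differences $Y_a-Y_b$. For the cubic terms, use

$$\frac{(Y_a-Y_b)^3-Y_a^3+Y_b^3}{3\theta^{a+2b}}=y_ay_b^2-\theta^{a-b}y_a^2y_b.$$

Add $\theta(Y_a-Y_b)^4$ for every pair. We obtain $\sum_{a>b}P_{ab}(Y_a-Y_b)$, where each $P_{ab}$ is a quartic with positive leading coefficient. This sum differs from $\Psi$ by a polynomial in $y$ of degree at most four with coefficients $O(\theta)$. The positive quartic part of $\Psi$ keeps sublevel sets bounded as $\theta\to0$.

*Step 3: Functions of ratios.* Drop constants and write $P_{ab}(v)=\sum_{l=1}^4c_lv^l$. Define

$$\psi_{ab}(x)=c_4A^2+\eta c_3AB+\eta^2c_2A+\eta^3c_1B,\qquad A=x+x^{-1}-2,\quad B=\tfrac12(x-x^{-1}).$$

Since $B^2=A+A^2/4$, Young's inequality gives $\psi_{ab}\ge c_4A^2/2-O(\eta^4)$ for small $\eta$ and all $x\ne0$. So $\sum\psi_{ab}(t_a/t_b)\le O(\eta^4)$ forces $t_a=1+O(\eta)$, where $t_0=1$. For $t_a=1+\eta Y_a$, we have

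$$\eta^{-4}\sum\psi_{ab}(t_a/t_b)=\sum P_{ab}(Y_a-Y_b)+O(\eta)$$

in $C^1$ on this bounded set.

Each $\psi_{ab}$ is a Laurent polynomial with exponents between $-2$ and $2$. The coefficients of $x^{\pm2}$ are $c_4\pm\eta c_3/2>0$. Every positive rational is a sum of polynomially many rational squares, found by making its denominator a square and expanding the numerator in binary. Completing squares thus expresses $\psi_{ab}$, up to a constant, as a sum of terms $(b'-\gamma x^{\pm1})^2$.

*Step 4: The matrix.* Realize these terms as in Section 7.1, with one index for each $Y_a$, and initialize with exact links. The initial loss is independent of $K$. In its sublevel set, relative link errors are therefore $O(1/K)$. By (14), all ratios and their inverses are bounded.

With link errors fixed, (14) changes the sum of the terms by $O(1/K)$ in $C^1(t)$. For large $K$, every stationary point in the sublevel set gives $\Psi\le0$ and a sufficiently small $\nabla\Psi$. Step 1 applies.

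For both losses, sufficiently precise entries of $X$ determine $t_i=X_{i0}/X_{00}$, and hence $z$ to the accuracy needed in Proposition 1.

### 7.4 Higher Ranks

Replace $M$ by $M\oplus\Omega I_{r-1}$, with all new entries observed and $\Omega$ a large square. Extend both initial factors by $\sqrt\Omega I$. For $p=1$, we have $\|X\|_*\ge\|X_{11}\|_*+\|X_{22}\|_*$ and

$$\|\Omega I-X_{22}\|_1+\lambda\|X_{22}\|_*\ge\lambda\Omega(r-1)+(1-\lambda)\|\Omega I-X_{22}\|_1.$$

For $p=2$, $\lambda$ is negligible. In both cases, $X_{12}$, $X_{21}$ and $X_{22}-\Omega I$ are bounded independently of $\Omega$ on the initial sublevel set.

The Schur complement $X'=X_{11}-X_{12}X_{22}^{-1}X_{21}$ has rank at most one. Its value in the original problem exceeds the initial value by at most $O(1/\Omega)$. Its links are therefore nonzero, so $X$ has rank $r$. Use $(X',X_{12},X_{21},X_{22})$ as coordinates.

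For $p=2$, varying $X'$ gives approximate stationarity in the rank-one problem, which suffices in Section 7.3.

For $p=1$, shrink both off-diagonal blocks proportionally, keeping $X'$ and $X_{22}$ fixed. The derivative of $h$ is at most

$$-\big(1-\lambda-O(1/\Omega)\big)\big(\|X_{12}\|_1+\|X_{21}\|_1\big).$$

Both blocks thus vanish at a stationary point. Then $X'$ is exactly stationary, and Section 7.2 applies.

Finally, a minimizer exists for $\lambda>0$ by coercivity. For $\lambda=0$, the bounds above make the initial sublevel set of matrices of rank at most $r$ compact, so a minimizer again exists. This completes the proof of Theorem 3. □

## 8 CONCLUSION

Finding a nonzero stationary point of robust matrix factorization is PLS-complete in every rank, and approximating a local minimizer is NP-hard. The asymptotic guarantee of RMF-MM therefore cannot be turned into a polynomial-time guarantee on the distance to a nonzero stationary point, by any algorithm, unless every PLS problem is solvable in polynomial time. The same obstruction applies to high-precision descent methods for least squares matrix completion. For that loss, and for small $\lambda$ in (1), it remains open whether hardness persists without the requirement of descent from the initial point.
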